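# ONE PATH THROUGH ALL COMPLETE SIMPLICES: A UNIVERSAL EXTENSION FOR THE 2-RAY METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yamamoto proposed to look for further fixed points by running his 2-ray method on an extension of the mapping to one more dimension. We show that one rule of extension finds every $n$-complete simplex. Let $n\ge2$, and let $T$ be any triangulation of the $n$-cube on which the method is defined. We construct a triangulation of the $(n+1)$-cube and a term $h(x,t)$, both independent of $f$, such that for every continuous self-mapping $f$ of the $n$-cube the method applied to $(f(x)+h(x,t),2)$ generates all $n$-complete simplices of $T$. For fixed $n$ the number of steps is linear in the size of $T$. We prove a smooth analogue for mappings with a given Lipschitz bound and nondegenerate fixed points of a given separation. Both constructions repeat part of the homotopy backwards. We show that a smooth additive homotopy which does not retrace itself, in a precise sense, fails for some mapping with only three fixed points.

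**Key Words:** variable dimension algorithms, integer labelling, all fixed points, homotopy, monodromy

## 1. INTRODUCTION

A path which has led to one fixed point can be continued in the hope of meeting others. This idea goes back to Branin [2] and Jeppson [9]; see also Garcia and Gould [7]. Yamamoto [13, Section 8] adapted it to his 2-ray method with integer labelling. He extends the given mapping $f$ from the $n$-cube to the $(n+1)$-cube, preferably without fixed points, so that the sequence of simplices may return to the original cube several times. He points out that it may instead reach the boundary before a second $n$-complete simplex is found.

We ask whether a single rule of extension, chosen before $f$ is known, can force the sequence through *all* $n$-complete simplices. The answer is yes for $n\ge2$, with a suitable triangulation of the added dimension. It suffices to add a fixed term:

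$$f(x)+h(x,t),\qquad h(x,0)=0. \tag{1.1}$$

The earlier guarantees known to us restrict the mapping structurally or use more than one path. Diener [5] gives a sufficient condition for a Newton trajectory to be connected, and in [4] he joins all critical points of a function by a branching net. Garcia and Zangwill [8] find all solutions of certain complex systems by following a separate path from each start solution. Recent work studies how the solutions reached depend on the starting point: see Buettner et al. [3] for Newton homotopies of bivariate polynomial systems, and Musin [12] for homotopies with one starting orbit. Here the start and the added term are the same for all mappings considered, and one path is followed.

Three earlier ideas enter the construction. Start systems with many known zeros are standard in polynomial continuation [8]. Van der Laan and Talman [10] represented a variable dimension algorithm by means of an artificial level, and Lemma 4.1 does this for the 2-ray method. Cancelling an unknown process by running it backwards is Bennett's device in reversible computation [1].

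Section 2 recalls the method and proves the combinatorial lemma behind both constructions. Sections 3 and 4 build the extension. Section 5 proves that it generates all $n$-complete simplices. For fixed $n$ its cost has the order of an exhaustive search, which is unavoidable on the usual grids. Section 6 gives the smooth version, under a Lipschitz bound and a separation assumption. Section 7 presents a family of mappings with three fixed points. Section 8 shows that small perturbations of this family defeat every non-retracing smooth term $h$, including $h(x,t)=t\,k(x)$ for any smooth $k$ with finitely many zeros.

Throughout, $n\ge2$. We use the following notation, mostly from [13].

$I(k)=\{1,\dots,k\}$, and $\|\cdot\|$ is the maximum norm,

$C^n=[-1,1]^n$,

$C^n(k)=\{x\in C^n: x_j=0\text{ for }j>k\}$,

$C^n(k,\alpha)=\{x\in C^n(k):\alpha x_k\ge0\}$ for $\alpha=\pm1$.

A finite triangulation $T$ of $C^n$ is *admissible* if it subdivides every $C^n(k,\alpha)$. The sets of its $k$-simplices in $C^n(k)$ and $C^n(k,\alpha)$ are $T(k)$ and $T(k,\alpha)$. Its $n$-simplices are called *cells*, and $|T|$ is their number.

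## 2. THE 2-RAY METHOD AND MIRRORED PAIRINGS

Let $T$ be admissible and let $f:C^n\to C^n$ be continuous. The label $L(x)$ is the least $j\in I(n)$ with $x_j\ge f_j(x)$ and $x_j\ne-1$. If there is no such $j$, we put $L(x)=*$ and regard $*$ as the largest label. Let $L_k(x)=L(x)$ if $L(x)\in I(k)$, and $L_k(x)=*$ otherwise.

Let $V_k$ be the set of simplices of $T(k)$ whose $L_k$-labels are $I(k)\cup\{*\}$. Thus $V_0$ consists of the simplex $\{0\}$, and $V_n$ is the set of $n$-complete simplices. These contain approximate fixed points [13, Lemma 2.2].

We use the method with all signs $\gamma_k=1$.

**Definition 2.1.** A *door* of $\sigma\in T(k,\alpha)$ is a facet whose $L_k$-labels are $I(k-1)\cup\{*\}$ if $\alpha=+1$, and $I(k)$ if $\alpha=-1$.

Doors are the complete facets of [13]. Lemmas 3.2–3.4 and 3.10 of that paper give the following facts. A simplex of $V_k$ has one door, and every other simplex of $T(k)$ has none or two. Each member of $V_{k-1}$ is a door of exactly one simplex of $T(k)$. No door lies in $\operatorname{bd}C^n$.

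Passing from simplex to simplex through doors therefore pairs off $V_{k-1}\cup V_k$. Call this pairing $M_k$. The paths of $M_1\cup\dots\cup M_n$ in turn pair off $V_0\cup V_n$. Call this pairing $M$. The method follows the path from $\{0\}$ to $M(\{0\})$.

Now take an admissible triangulation of $C^{n+1}$ which induces $T$ on $C^n\times\{0\}$, and apply the method to

$$\bar f(x,t)=(f(x)+h(x,t),\,2),\qquad h(x,0)=0. \tag{2.1}$$

We again write $*$ for the largest label. The label $n+1$ never occurs, so the doors in the half $t\ge0$ are the $n$-simplices with labels $I(n)\cup\{*\}$. From $M(\{0\})$ the method passes through these doors. If it comes back to some $\sigma\in V_n$, it goes through the lower dimensions to $M(\sigma)$ and enters the half $t\ge0$ again. It stops on reaching $\operatorname{bd}C^{n+1}$.

The pairing $M$ depends on $f$. The next lemma cancels such an unknown pairing against a copy of itself.

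**Lemma 2.2.** Let $P$ be a finite set, each of whose elements is positive or negative. Take a lower and an upper copy of $P\cup\{o\}$, and three families of paths, disjoint except for common ends:

(i) The *lower paths* pair off the lower copy. The partner of $o$ is positive, and the members of every other pair have opposite signs.

(ii) The *upper paths* pair off the upper copy in the same way.

(iii) The *middle paths* join each lower $a\in P$ to the upper $\nu(a)$. Here $\nu$ fixes the negative elements and permutes the positive ones in one cycle.

Then all these paths together form one path from the lower $o$ to the upper $o$.

**Proof.** The path from the lower $o$ first reaches its partner $a_0$. Suppose that it has reached a positive element $a$ along a lower path. It continues to the upper $\nu(a)$. If $\nu(a)=a_0$, it then ends at the upper $o$. Otherwise it goes to the upper partner $b$ of $\nu(a)$. Since $b$ is negative, it descends to the lower $b$ and follows a lower path to $\nu(a)$. As $\nu$ is cyclic on the positive elements, every path is used. Q.E.D.

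## 3. LAYERS AND STRANDS

In this section $C$ is a cube of dimension $k\ge1$, and labels belong to $I(k)\cup\{*\}$. A $k$-simplex is *full* if it carries all these labels.

In a labelled triangulation of $C\times[a,b]$, every $(k+1)$-simplex has no full facet or two. The full simplices thus form disjoint paths and cycles, which we call *strands*. The ends of the paths are the full simplices in the boundary.

A full simplex in a horizontal level has a *sign*, the orientation of its vertices listed in the order of their labels. We use the standard *sign rule* (see [6]): two ends of a strand have opposite signs if both lie in the bottom or both in the top, and equal signs if one lies in each.

**Definition 3.1.** A *state* $(S,\ell)$ is a triangulation $S$ of $C$ with a labelling $\ell$ of its vertices. Let $(S,\ell)$ and $(S',\ell')$ be states such that $S'$ subdivides $S$, and order the vertices of $S$. The *layer* between the states is the triangulation of $C\times[a,b]$ by the simplices

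$$\operatorname{conv}\big((\{v_0,\dots,v_i\}\times\{a\})\cup(\rho\times\{b\})\big).$$

Here $v_0<\dots<v_k$ span a simplex of $S$, and $\rho$ is a $(k-i)$-simplex of $S'$ in $\operatorname{conv}\{v_i,\dots,v_k\}$. The bottom is labelled by $\ell$ and the top by $\ell'$. A *stack* is a succession of layers.

The layer arises by coning each prism $\tau\times[a,b]$ from its least bottom vertex, in order of increasing $\dim\tau$. It therefore subdivides every such prism by the same rule. It has at most $(k+1)|S'|$ simplices of dimension $k+1$.

**Lemma 3.2.** Let $U$ be a union of $k$-simplices of $S$, exactly one of which is full. Suppose that for every $(k-1)$-simplex $\tau$ of $S$ in $\operatorname{bd}U$, some label is absent from $\tau\times[a,b]$. Then the strand from the full simplex ends at a full simplex of $(S',\ell')$ in $U$.

**Proof.** The strand cannot reach the side of $U\times[a,b]$, and the bottom contains no other end for it. Q.E.D.

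**Corollary 3.3.** Let $\sigma$ be full in $(S,\ell)$. Suppose that for each facet $\tau$ of $\sigma$, all $\ell'$-labels in $\tau$ occur among the $\ell$-labels of $\tau$. Then the strand from $\sigma$ ends at a full simplex of $(S',\ell')$ in $\sigma$. In particular, a full simplex which is neither subdivided nor relabelled is joined to its own copy.

**Proof.** Take $U=\sigma$. Q.E.D.

**Corollary 3.4.** Let $S'=S$. Let $\sigma$ be full, and let $\sigma'$ share a facet with it. Let $u$ be a common vertex, $v$ the vertex of $\sigma$ outside $\sigma'$, and $w$ the vertex of $\sigma'$ outside $\sigma$. Suppose that

$$\ell(w)=\ell(u),\qquad \ell'(u)=\ell(v),$$

and that $\ell'=\ell$ at all vertices of $\sigma\cup\sigma'$ other than $u$. Then the strand from $\sigma$ ends at the top copy of $\sigma'$.

**Proof.** Take $U=\sigma\cup\sigma'$. Its only full simplex is $\sigma$ at the bottom and $\sigma'$ at the top. The prism over a facet omitting a common vertex $r\ne u$ lacks the label $\ell(r)$. The prisms over the facets of $\sigma$ and $\sigma'$ omitting $u$ lack $\ell(u)$ and $\ell(v)$, respectively. Q.E.D.

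## 4. THREE STACKS

We build three stacks over $C^n$. Their triangulations do not depend on $f$.

The first stack reproduces $M$, and all its states use $T$. For $0\le k\le n$, put $\ell_k=L_k$ on $C^n(k)$. For $x\notin C^n(k)$, let $j$ be the last index with $x_j\ne0$, and put

$$\ell_k(x)=\begin{cases}j&\text{if }x_j>0,\\ *&\text{if }x_j<0.\end{cases}$$

For $k\ge1$, let $\ell'_k$ equal $L_k$ on $C^n(k-1)$ and $\ell_{k-1}$ elsewhere. The stack $\mathcal D$ has the successive labellings

$$L=\ell_n,\ \ell'_n,\ \ell_{n-1},\ \dots,\ \ell'_1,\ \ell_0 .$$

For $\eta\in T(k)$ with $k<n$, let $\eta^\pm$ be the simplex of $T(k+1,\pm1)$ with facet $\eta$. Iterating $\eta\mapsto\eta^+$ gives a cell $\hat\eta$. If $\eta$ is a cell, put $\hat\eta=\eta$. Let $\omega$ be the cell obtained in this way from $\{0\}$. It is full for $\ell_0$, and its sign does not depend on $f$. We call this sign *positive*.

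**Lemma 4.1.** In $\mathcal D$, the strand from $\sigma\in V_n$ ends at $M(\sigma)$ in the bottom if $M(\sigma)\in V_n$. Otherwise it ends at $\omega$ in the top.

**Proof.** It suffices to show that the two layers with labellings $\ell_k,\ell'_k,\ell_{k-1}$ join $\hat\eta$ to $\hat\xi$ whenever $\eta$ and $\xi$ are paired by $M_k$. Here members of $V_k$ are represented at the bottom and members of $V_{k-1}$ at the top. For $j\ge k$, let $X_j$ be the part of these two layers over $C^n(j)$. Its labels belong to $I(j)\cup\{*\}$.

(i) *The first layer of $X_k$.* Let $\sigma\in T(k,\alpha)$. Put $c=k$ if $\alpha=+1$ and $c=*$ if $\alpha=-1$. The doors of $\sigma$ are the facets carrying every label except $c$. In this layer, the vertices of $\sigma$ outside $C^n(k-1)$ receive the label $c$, and the others keep their labels.

We list the full simplices in the boundary of the prism over $\sigma$. The bottom is full exactly when $\sigma\in V_k$. The top is full exactly when $\sigma$ has a door in $C^n(k-1)$. A side simplex over a facet $\tau$ with vertices $v_1<\dots<v_k$ consists of $v_1,\dots,v_i$ below and $v_i,\dots,v_k$ above. If it is full, the two copies of $v_i$ have different labels, so $v_i\notin C^n(k-1)$. Since $c$ occurs only once, $v_i$ is the last vertex of $\tau$ with this property. For that $i$, the labels are those of $\tau$ together with $c$. Hence there is one full side simplex over each door not contained in $C^n(k-1)$, and none over any other facet.

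The boundary of the prism thus has one full simplex for each door of $\sigma$, and one more if $\sigma\in V_k$. The total is zero or two, and in the second case a strand inside the prism joins the two. So the layer reproduces $M_k$. Each $\eta\in V_{k-1}$ appears at its top as the simplex $\eta^+$ or $\eta^-$ of which it is a door.

(ii) *The second layer of $X_k$.* The only change is that $k$ is replaced by $*$ on $C^n(k-1)$. If $\eta$ is a door of $\eta^+$, then $\eta^+$ is not relabelled, and Corollary 3.3 applies. If $\eta$ is a door of $\eta^-$, let $u$ be its vertex with label $k$. Corollary 3.4 then leads from $\eta^-$ to $\eta^+$. In both cases the strand arrives at $\eta^+$.

(iii) *Passing from $X_{j-1}$ to $X_j$ for $j>k$.* The vertices of $X_j$ with label $j$ are exactly those with $x_j>0$. Let $\tau$ be a full $(j-1)$-simplex of $X_{j-1}$. It lies in the boundary of $X_j\cap\{x_j\ge0\}$ and has codimension two in that set, so its link there is an arc. Only end points of this arc can have $x_j=0$. The vertices $w$ with $x_j>0$ form a nonempty subarc, and the full simplices $\tau\cup\{w\}$ are consecutive on a strand of $X_j$.

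Let $\tau,\tau'$ be the full facets of a $j$-simplex of $X_{j-1}$, and let $w$ be the further vertex of the $(j+1)$-simplex on its positive side. Then $\tau\cup\{w\}$ and $\tau'\cup\{w\}$ are also consecutive. Therefore a strand of $X_{j-1}$ with horizontal ends $\eta,\xi$ gives a strand of $X_j$ with ends $\eta^+,\xi^+$. Induction on $j$ finishes the proof. Q.E.D.

The second stack leads every $n$-complete simplex to a state independent of $f$. Call a state *proper* if, for every $j$, the label $j$ is absent from the facet $x_j=-1$ of $C^n$ and the label $*$ is absent from the facet $x_j=1$. The state $(T,L)$ is proper. A layer between proper states has no full simplex over $\operatorname{bd}C^n$.

The stack $\mathcal A$ starts from $(T,L)$ and proceeds as follows. Vertices keep their labels unless otherwise stated.

*Step 1.* For each of the $n+1$ labels in turn, star every $n$-simplex at its barycentre and give the new vertices that label. Call the resulting triangulation $T_1$.

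*Step 2.* Relabel the vertices of $T$ by the labelling of the constant mapping $0$.

*Step 3.* In every $n$-simplex of $T_1$ place its *core*, the copy shrunk by the factor $1/2$ about the barycentre. Label the core like the original. Triangulate the frusta between corresponding facets as layers, without further vertices.

*Step 4.* Subdivide barycentrically $m$ times, giving each barycentre the least label of its face. The number $m=m(n)$ is chosen in Lemma 4.3.

Each round of subdivision or relabelling is one layer, and all states are proper. The final state $(S,\kappa)$ does not depend on $f$. We call its full simplices *tokens*.

**Lemma 4.2.** In $\mathcal A$, the strand from every $\sigma\in V_n$ ends at a token. Every token lies in a core, and no core contains two. Every cell of $T$ contains a positive token and a core without a token.

**Proof.** We apply Corollary 3.3 to each layer. In the round of Step 1 with label $j$, a full simplex contains exactly one new full simplex. It is obtained by replacing the vertex labelled $j$ by the barycentre. After all rounds, the strand from $\sigma$ has therefore reached a simplex with no vertex of $T$. Step 2 leaves this simplex unchanged.

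In Step 3 a frustum carries at most $n$ labels, so the new full simplices are the cores of the old ones. In Step 4 a full simplex corresponds to a flag of faces whose least labels are all different. A full simplex has one such flag, and any other simplex has none. This proves the first two assertions.

Give the vertices of a cell a full labelling of positive sign and apply Step 1. We reach a positive simplex with no vertex of $T$. Its labels are the same whatever the initial labelling, so it always yields a positive token.

Finally, the last round of Step 1 divides a simplex into $n+1\ge3$ pieces with $n+2$ vertices altogether. Under any labelling at most two of these pieces are full. The core of another piece contains no token. Q.E.D.

The third stack permutes the tokens.

**Lemma 4.3.** For a suitable $m=m(n)$ there is a stack $\mathcal B$ of proper states on $S$, independent of $f$, which begins and ends with $(S,\kappa)$ and has the following properties. Its strands join each negative token to itself and permute the positive tokens in one cycle. Its number of layers is bounded in terms of $n$.

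**Proof.** (i) *Moving a token.* Let $\sigma$ be full, and let $\sigma',u,v,w$ be situated as in Corollary 3.4. Use one layer to give $w$ the label of $u$, and a second to give $u$ the label of $v$. The strand moves from $\sigma$ to $\sigma'$. Tokens whose vertices are untouched stay in place by Corollary 3.3. Other full simplices may appear, but distinct strands are disjoint, so these do not affect the strands we follow.

Since $n\ge2$, we can move to $\sigma'$ using $u$ and return using another common vertex $u'$. This permutes the labels of $u,u',v$ cyclically. Such 3-cycles generate all even permutations. Moves preserve the sign, so a token can be given any labelling of its own sign on arrival.

(ii) *Routes.* Map a cell affinely onto a fixed regular simplex. The cores become a fixed family of disjoint compact convex sets in its interior. Join each core to every other core, and to the barycentre of every facet, by paths avoiding the remaining cores. Since $n\ge2$, this is possible with paths which meet the boundary only at those barycentres.

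Transport these paths to all cells. We obtain a path between any two cores in one cell, or in two cells with a common facet. Its union with the two cores is called a *route*. Let $W$ be the interior of the union of the one or two cells concerned.

Measured in the regular simplex, the mesh of $S$ tends to zero with $m$ at a rate depending only on $n$. Choose $m$ so that every $n$-simplex of $S$ meeting a route lies in $W$ and meets no third core. The simplices meeting a route are connected through facets, because the route is connected and lies in the interior of $C^n$. Hence a token can be moved along a route to any simplex in an unoccupied core. This takes a number of layers bounded in terms of $n$, changes labels only in $W$, and disturbs no other token.

(iii) *Exchanges.* Let $a,b$ be positive tokens in the same or adjacent cells. Move $a$ to an unoccupied core in its cell, then $b$ to the former place of $a$, then $a$ to the former place of $b$. After each of the last two moves, arrange the token's labels to agree with $\kappa$. One more layer restores $\kappa$ at all other vertices. This exchanges $a$ and $b$.

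Join two positive tokens by an edge if they lie in the same or adjacent cells. This graph is connected by Lemma 4.2. Perform one exchange for each edge of a spanning tree. In any order the product is one cycle, since each exchange merges two different cycles.

Each cell is involved in a number of exchanges bounded in terms of $n$. The exchanges can therefore be divided into boundedly many classes, within each of which no cell is used twice. We perform the exchanges of a class simultaneously. No boundary label is changed, so all states are proper. Q.E.D.

## 5. GENERATING ALL n-COMPLETE SIMPLICES

**Theorem 5.1.** For every $n\ge2$ there is a constant $c(n)$ with the following property. Let $T$ be an admissible triangulation of $C^n$. Then there are an admissible triangulation $T^*$ of $C^{n+1}$ extending $T$ and a continuous piecewise linear mapping $h:C^{n+1}\to R^n$ with $h(x,0)=0$, such that for every continuous $f:C^n\to C^n$ the 2-ray method on $T^*$, applied to (2.1) with all $\gamma_k=1$, generates every $n$-complete simplex of $T$ exactly once. It stops after at most $c(n)|T|$ steps, at the simplex $\omega\times\{1\}$.

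**Proof.** Fill $C^n\times[0,1]$, from bottom to top, with

$$\mathcal A,\qquad\mathcal B,\qquad\mathcal A^*,\qquad\mathcal D,$$

where $\mathcal A^*$ is $\mathcal A$ turned upside down. Fill $C^n\times[-1,0]$ with one layer on $T$. This defines $T^*$.

At each vertex $(x,t)$ with $t\ge0$, the prescribed label is either a constant or $L_k(x)$ for some $k$. The prescription does not depend on $f$. Define $h(x,t)$ as follows.

- For the label $L_k(x)$, put $h_i=0$ for $i\le k$ and $h_i=3$ for $i>k$.
- For a constant label $j\in I(n)$, put $h_j=-3$ and $h_i=3$ for $i\ne j$.
- For the constant label $*$, put $h_i=3$ for all $i$.

A constant label $j$ is never prescribed where $x_j=-1$. In $\mathcal D$ this holds by definition, and elsewhere by properness. Since $\|f\|\le1$, the mapping (2.1) induces the prescribed labels. Extend $h$ affinely over the simplices, and put $h=0$ for $t\le0$.

We apply Lemma 2.2 with $P$ the set of tokens. The lower paths consist of strands of $\mathcal A$ and the sequences which realize $M$. The lower $o$ is $\{0\}$. No strand of $\mathcal A$ reaches the side, so these paths pair off $P\cup\{o\}$. By Lemma 4.2, every member of $V_n$ lies on one of them.

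The upper paths are the strands from the tokens in the union of $\mathcal A^*$ and $\mathcal D$. The upper $o$ is $\omega\times\{1\}$. By Lemma 4.1 they give the same pairing as the lower paths. The sign rule, applied to the upper paths, shows that this pairing has the required signs. Lemma 4.3 supplies the middle paths.

Thus the path from $\{0\}$ contains every member of $V_n$ and ends at $\omega\times\{1\}$. It repeats no simplex. The number of layers and the ratio $|S|/|T|$ are bounded in terms of $n$, so $T^*$ has at most $c(n)|T|$ faces. Q.E.D.

**Remark 5.2.** Yamamoto's Condition 2.1 requires only that $\alpha f_j(x)\le1$ whenever $\alpha x_j=1$, for $\alpha=\pm1$. Under this condition, truncating each $f_j$ to $[-1,1]$ does not change $L$. Theorem 5.1 therefore covers these mappings after truncation.

**Proposition 5.3.** Suppose that a fixed triangulation of $C^{n+1}$ and a fixed rule $\bar f(x,t)=\Phi(x,t,f(x))$ make the method generate all $n$-complete simplices of $T$, for every continuous $f:C^n\to C^n$. If $T$ has $q$ pairwise disjoint cells in the interior of $C^n$, then every run labels at least $q$ vertices.

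**Proof.** Otherwise one of these cells contains the projection of no labelled vertex. Any label can be produced at an interior point. We can therefore make this cell $n$-complete by changing $f$ near its vertices, without changing $f$ at the projections. The run is unchanged and misses the cell. Q.E.D.

For Freudenthal's triangulation with grid size $\delta$ and fixed $n$, both $|T|$ and the largest $q$ have order $\delta^{-n}$. The order of the bound in Theorem 5.1 is then optimal.

## 6. SMOOTH MAPPINGS AND A CURVE THROUGH ALL FIXED POINTS

A mapping on a compact set is called smooth if it extends to a $C^\infty$ mapping on a neighbourhood. Let $J$ be a compact interval containing $0$, and let $h:C^n\times J\to R^n$ be smooth with $h(x,0)=0$. Put

$$g(x)=x-f(x),\qquad H(x,t)=g(x)-h(x,t),\qquad Z=H^{-1}(0).$$

We say that $h$ *threads* $f$ if the points $(p,0)$, with $p$ a fixed point of $f$, all lie in one connected component of $Z$. We call $f$ *regular* for $h$ if $0$ is a regular value of $H$. By Sard's theorem, $f+b$ is regular for almost every $b\in R^n$. A fixed point is *nondegenerate* if $Dg$ is invertible there.

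**Definition 6.1.** The class $\mathcal F(K,\varepsilon)$ consists of the smooth mappings $f:C^n\to\operatorname{int}C^n$ with Lipschitz constant at most $K$ such that no component of $\{x:\|g(x)\|\le\varepsilon\}$ contains two fixed points.

Every smooth mapping into $\operatorname{int}C^n$ with finitely many fixed points belongs to such a class.

For a positive integer $N\equiv1\pmod4$, define $s:R^n\to R^n$ by

$$s_i(x)=\sin(N\pi x_i/2).$$

**Lemma 6.2.** Let $f$ have Lipschitz constant at most $K$. Along any arc of solutions $(x,\lambda)$ of $g(x)+\lambda s(x)=0$ which contains a point with $\lambda=0$, we have

$$\|g(x)\|\le12(K+1)/N .$$

**Proof.** Let $r=4/N$, and let $z$ lie in the projection of the arc to $C^n$. If the whole projection is within distance $r$ of $z$, then so is a zero of $g$, and $\|g(z)\|\le(K+1)r$.

Otherwise follow the arc from $z$ until its projection first reaches distance $r$. On this subarc some coordinate $x_i$ covers a whole period of $s_i$. So there are points $y,y'$ on its projection with $s_i(y)=1$ and $s_i(y')=0$. The equation gives $\|g(y)\|=|g_i(y)|$ and $g_i(y')=0$. Hence $\|g(y)\|\le2(K+1)r$, and $\|g(z)\|\le3(K+1)r$. Q.E.D.

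**Theorem 6.3.** For $n\ge2$ and $K,\varepsilon>0$ there is a smooth $h:C^n\times[-1,4]\to R^n$ with $h(x,0)=0$ such that, for all $f\in\mathcal F(K,\varepsilon)$:

(a) If $f$ is regular for $h$, then $Z$ contains a smooth arc which starts at its only point with $t=-1$, ends at its only point with $t=4$, and passes through $(p,0)$ for every fixed point $p$.

(b) If all fixed points of $f$ are nondegenerate, then $h$ threads $f$.

**Proof.** Choose $N\ge24(K+1)/\varepsilon$. The zeros of $s$ in $C^n$ are the interior points $a$ with $a_i=2m_i/N$ for integers $m_i$. For each of them,

$$s(x)=E_a\,s(x-a),\qquad E_a=\operatorname{diag}((-1)^{m_i}).$$

Give $a$ the sign of $\det E_a$. Let $\nu$ fix the negative zeros and permute the positive ones in one cycle.

Since $n\ge2$, there are smooth curves $c_a(t)$, $1\le t\le2$, in $\operatorname{int}C^n$ from $a$ to $\nu(a)$, distinct for each $t$. Since $\nu$ preserves signs, there are smooth paths $E_a(t)$ of invertible matrices from $E_a$ to $E_{\nu(a)}$. Take all of them constant near $t=1$ and $t=2$.

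Choose $\rho<1/N$ so that for each $t$ the closed balls of radius $2\rho$ about the $c_a(t)$ are disjoint and lie in $\operatorname{int}C^n$. Let $\chi$ be smooth, with $\chi(x)=1$ for $\|x\|\le\rho$ and $\chi(x)=0$ for $\|x\|\ge2\rho$. Put

$$q(x,t)=s(x)+\sum_a\chi(x-c_a(t))\big(E_a(t)s(x-c_a(t))-s(x)\big).$$

Then $q=s$ near $t=1$ and $t=2$. In the ball of radius $\rho$ about $c_a(t)$, the only zero of $q(\cdot,t)$ is the centre, and it is nondegenerate.

We have $\|g\|\le2$ and $\|Dg\|\le K+1$. By compactness we can choose $\Lambda\ge K$, independent of $f$, with the following two properties. For each $t\in[1,2]$, the mapping $q(\cdot,t)+g/\Lambda$ has exactly one zero in each of these balls, and this zero is interior, nondegenerate and of the same index as the centre. For $t=1,2$ it has no other zeros.

Let $\beta$ be a smooth increasing bijection of $[0,1]$, all of whose derivatives vanish at both ends. Define $h$ by

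$$H(x,t)=\begin{cases}g(x)+\Lambda\beta(-t)\,x&-1\le t\le0,\\ g(x)+\Lambda\beta(t)\,s(x)&0\le t\le1,\\ g(x)+\Lambda q(x,t)&1\le t\le2,\\ H(x,3-t)&2\le t\le4.\end{cases}$$

Then $h=g-H$ is smooth and does not depend on $f$.

We prove (a) for the larger class $\mathcal F(K,\varepsilon/2)$. On the facet $x_i=\alpha$, the numbers $g_i$, $x_i$ and $s_i$ all have sign $\alpha$. So $Z$ avoids $\operatorname{bd}C^n\times[-1,1]$. At $t=-1,0,1$ we have $\partial_tH=0$, so regularity makes $Z$ transverse to these levels. At $t=-1$ the equation is $x=f(x)/(1+\Lambda)$. It has exactly one solution $o$, of index $+1$.

Let $P$ be the set of zeros at $t=1$, signed by their indices. The arcs of $Z$ in $-1\le t\le1$ pair off $P\cup\{o\}$. By the sign rule for smooth homotopies [11, §5], they are lower paths in the sense of Lemma 2.2. Their reflections in $2\le t\le4$ are upper paths. The zeros in the moving balls are middle paths.

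It remains to show that each $(p,0)$ lies on a lower path. The arc of $Z$ in $0\le t\le1$ which starts there ends either at $t=1$ or at $(p',0)$ with $p'\ne p$. In the second case Lemma 6.2 puts $p$ and $p'$ in one component of $\{\|g\|\le\varepsilon/2\}$, which is excluded. Lemma 2.2 now gives (a).

For (b), choose $b\to0$ with $f+b$ regular. For small $b$, the fixed points of $f+b$ correspond to those of $f$, and $f+b\in\mathcal F(K,\varepsilon/2)$. A subsequence of the arcs given by (a) converges in the Hausdorff metric. Its limit is a connected subset of $Z$ containing every $(p,0)$. Q.E.D.

**Remark 6.4.** The term $h$ must depend on the class. Given a smooth $h$, choose $c\in\operatorname{int}C^n$ off the curve $t\mapsto-h(0,t)$, which is possible since $n\ge2$. For small $\rho$, we have $x\ne c+h(x,t)$ whenever $\|x\|\le\rho$ and $t\in J$. In particular $\|c\|>\rho$. Let $f$ be a smooth mapping into $\operatorname{int}C^n$ which is $0$ near the origin and $c$ for $\|x\|\ge\rho$. The cylinder $\|x\|=\rho$ misses $Z$ and separates the fixed points $0$ and $c$. Adding a small generic constant to $f$ preserves this separation and makes all fixed points nondegenerate.

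## 7. EXAMPLE

Let $e_\theta=(\cos\theta,\sin\theta,0,\dots,0)$, and put

$$f_\theta(x)=\psi(e_\theta\cdot x)\,e_\theta,\qquad\psi(u)=\tfrac12\tanh4u .$$

The function $\psi$ is odd and strictly concave for $u>0$, with $\psi'(0)=2$ and $\psi(1/4)>3/8$. Hence $f_\theta$ has exactly three fixed points, $0$ and $\pm u_0e_\theta$ with $u_0>1/4$, and all are nondegenerate. The hyperplanes $e_\theta\cdot x=\pm1/4$ separate them, and on these hyperplanes $\|g\|>1/(8\sqrt2)$. The Lipschitz constant is at most $2\sqrt2$. Thus all smooth mappings sufficiently $C^1$-close to the family belong to $\mathcal F(3,1/20)$ and have three nondegenerate fixed points. By Theorem 6.3, one term $h$ threads them all.

The Newton term $h(x,t)=te_0$ does not. For $\theta=\pi/2$, the set $Z$ consists of three parallel segments.

Notice that $f_{\theta+\pi}=f_\theta$, while increasing $\theta$ by $\pi$ exchanges the two outer fixed points. We now use this exchange to prove a general obstruction.

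## 8. HOMOTOPIES WHICH DO NOT RETRACE

**Definition 8.1.** A smooth term $h:C^n\times J\to R^n$ with $h(x,0)=0$ is *non-retracing* if

(i) the set $R_h=\{(x,t):h(x,t)=h(x,t')\text{ for some }t'\ne t\}$ has Lebesgue measure zero, and

(ii) the set $Q_h=\{(x,t):\partial_th(x,t)=0\}$ is contained in countably many submanifolds of dimension at most $n-1$.

For example, $h=t\,k(x)$ is non-retracing whenever $k$ is smooth with finitely many zeros. On compact ranges of $t$, this form includes the Newton homotopy in a fixed direction and, after rescaling, the convex homotopy with any such start mapping. With $k(x)=x$, it gives the solutions of $x=\phi f(x)$ for $\phi\ne0$, the equation behind the extension suggested in [13].

Fix a non-retracing $h$, extended smoothly to a neighbourhood of $D=C^n\times J$. Let $\mathcal E$ be the space of affine mappings $A:R^n\to R^n$. For $z=(x,t)$ and $\theta$ taken modulo $\pi$, put

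$$G(z,\theta,A)=x-f_\theta(x)-A(x)-h(x,t).$$

Call $(z,\theta)$ *singular* for $A$ if $G=0$ and $\operatorname{rank}D_zG<n$.

**Lemma 8.2.** For almost every $A\in\mathcal E$ there are only finitely many singular points with $z\in D$. They have $z\in\operatorname{int}D$ and distinct values of $\theta$. Near each of them, $\{(z,\theta):G=0\}$ is a smooth surface, on which the point is a nondegenerate critical point of $\theta$.

**Proof.** A point is singular exactly when some Euclidean unit vector $y$ satisfies

$$G=0,\qquad y^{T}D_xG=0,\qquad y\cdot\partial_th=0. \tag{8.1}$$

For fixed $(z,\theta,y)$, the first $2n$ equations are independent affine conditions on $A$.

By (ii), the solutions $(z,\theta,y,A)$ with $z\in Q_h$ lie in countably many manifolds of dimension at most

$$(n-1)+1+(n-1)+\dim\mathcal E-2n=\dim\mathcal E-1 .$$

They occur only for a null set of $A$.

Where $\partial_th\ne0$, the last equation restricts $y$ to an $(n-2)$-sphere. These solutions form a manifold $\Sigma$ of dimension $\dim\mathcal E$, and its projection to $z$ is a submersion. By (i), the part of $\Sigma$ over $R_h\cup\operatorname{bd}D$ is null, and so is its image in $\mathcal E$. Discard this image. By Sard's theorem we may also discard the critical values of the projection $\Sigma\to\mathcal E$.

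For the remaining $A$, the Jacobian of (8.1) with respect to $(z,\theta,y)$ is invertible at every solution with $z\in D$. By compactness there are finitely many such solutions. Invertibility gives $\operatorname{rank}(D_zG,\partial_\theta G)=n$. Thus $\{G=0\}$ is locally a surface, $D_zG$ has rank $n-1$, and $y\cdot\partial_\theta G\ne0$.

The Hessian of $\theta$ on this surface is a nonzero multiple of $y\cdot D_z^2G$ restricted to $\ker D_zG$. If $v$ is a null vector of this form, then $y\cdot D_z^2G(v,\cdot)=-\mu^TD_zG$ for some $\mu\perp y$. So $(v,0,\mu)$ solves the linearization of (8.1), and $v=0$.

It remains to separate the critical values. Two different singular points with the same $\theta$ have $x\ne x'$, since otherwise they would lie over $R_h$. Cover the regular points of $\Sigma\to\mathcal E$ by countably many local sections. Differentiating $G=0$ along a section in a direction $\dot A$ gives

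$$(y\cdot\partial_\theta G)\,d\theta(\dot A)=y\cdot\dot A(x).$$

For two sections with $x\ne x'$, choose $\dot A$ with $\dot A(x)=y$ and $\dot A(x')=0$. Then $d(\theta-\theta')(\dot A)\ne0$. Hence $\theta=\theta'$ and $x\neq x'$ occur together only for a null set of $A$. Q.E.D.

**Theorem 8.3.** Let $n\ge2$ and let $h$ be non-retracing. For almost every sufficiently small $A\in\mathcal E$, there is a $\theta$ such that $h$ does not thread $f_\theta+A$. Consequently $h$ fails on a nonempty $C^1$-open subset of $\mathcal F(3,1/20)$, consisting of mappings with exactly three fixed points, all nondegenerate.

**Proof.** Take a small $A$ as in Lemma 8.2, and suppose that $h$ threads every $f_\theta+A$. Let $Z_\theta$ be the zero set of $G(\cdot,\theta,A)$. Mark on it the three points $(p,0)$. They move continuously with $\theta$ and are never singular.

For all but finitely many $\theta$ modulo $\pi$, the set $Z_\theta$ is a smooth curve near $D$, oriented by the derivative of $G$. The marked points lie on one arc or circle of it, which gives them a cyclic order. We claim that every $\theta_0$ has a neighbourhood in which this order is the same for all nonsingular $\theta$.

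Enlarge $D$ slightly to a compact smooth domain $D'$ which contains no further singular point of $Z_{\theta_0}$ and whose boundary is transverse to $Z_{\theta_0}$. The cyclic order may be read in $D'$. If $\theta_0$ is nonsingular, then $Z_\theta\cap D'$ moves by an isotopy, and the claim holds.

Otherwise there is exactly one singular point. Outside a small ball about it, which contains no marked point, the curve moves by an isotopy. By the Morse lemma, one of two changes occurs inside the ball. A small circle may appear or disappear, which does not affect the order. Or two oriented arcs are reconnected, so that their two entrances are joined to their two exits in the other way.

In the second case consider the components of the curve outside the ball, which we call pieces. If all marked points lie on one piece, their order is unchanged. If not, they lie on pieces which meet the ball, and there are three possibilities.

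(a) Two pieces run from an exit to an entrance. One of the two connections closes them into separate circles. The marked points would then have to lie on one piece, a contradiction.

(b) No piece runs from an exit to an entrance. There are incoming pieces $X_1,X_2$ and outgoing pieces $Y_1,Y_2$. One connection gives the components $X_1Y_1$ and $X_2Y_2$. The other gives $X_1Y_2$ and $X_2Y_1$. No two pieces are joined in both, again a contradiction.

(c) Exactly one piece $W$ runs from an exit to an entrance. There is also an incoming piece $X$ and an outgoing piece $Y$. One connection gives the arc $XWY$. The other gives the arc $XY$ and a circle. The marked points must lie on $X\cup Y$, and their order is the same in both.

This proves the claim. The cyclic order is therefore constant as $\theta$ increases by $\pi$ from a nonsingular value. But the mapping returns to itself with two of its three fixed points exchanged, and such an exchange reverses their cyclic order. This contradiction proves the first assertion.

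Threading passes to $C^1$-limits with nondegenerate fixed points, by the Hausdorff limit argument in the proof of Theorem 6.3. Hence $h$ also fails throughout a neighbourhood of the mapping just found. Q.E.D.

The term of Theorem 6.3 escapes this obstruction because every reconnection in $-1\le t\le1$ occurs together with its reflection in $2\le t\le4$. The pairing in Lemma 2.2 may change with $f$, but its two copies always change together.
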